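\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf The Threshold of the Fading Mode in Neurooscillator Dynamics and Its Logarithmic Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neurooscillator with delay $h$, driven by the relaxation cycle of a generalized Hutchinson equation with a large parameter $\lambda$, can fire finitely many high spikes and then fade. Preobrazhenskaia and Zelenova constructed this mode under a sign condition on the coupling and the restriction $c>1/n$, where $c$ is the feedback gain and $n$ is the number of full spikes. We keep their assumptions on the coupling and let $h$ lie between $N\geq1$ and $N+1$ periods of the driver. We prove that fading occurs for all $c>c_N=N^N/(N+1)^{N+1}$, with one value of $c$ left aside. This lowers the bound by a factor tending to $e$.

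The new bound is optimal whenever $c_N$ is among the gains allowed by the model and the first spike is shorter than the distance from $h$ to the multiples of the period. In this setting, for $c\leq c_N$, the number of spikes is at least of order $\ln\lambda$ for every admissible nonlinearity. For an explicit non-monotone rational nonlinearity the spikes never stop. In that example the threshold at finite $\lambda$ is $c_N(1+\gamma_N^2\ln^{-2}\lambda+O(\ln^{-3}\lambda))$, with an explicit $\gamma_N$. Finally, at the value of $c$ left aside, the relay approximation fails for a standard nonlinearity if $h$ is a multiple of the period.
\end{abstract}

\bigskip

\noindent\textbf{Keywords:} delay differential equation, generalized Hutchinson equation, fading neurooscillator, large parameter, oscillation threshold, lower bound.

\section{Introduction}

Delay equations with a large parameter are a standard source of phenomenological neuron models \cite{Kas,GKR}. They are usually studied in two stages. The limiting relay equation is solved explicitly, and the result is then carried over to the smooth equation for large values of the parameter. One may ask whether the restrictions imposed at the first stage are necessary, and how large the parameter must be at the second. We study both questions for the fading mode, in which a neuron fires several high spikes and then falls silent.

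The model consists of a driver $u>0$ and a driven neuron $v>0$:
\begin{equation}\label{sys}
\dot u=\lambda f_\alpha(u(t-1))u,\qquad
\dot v=\lambda\big(f_\beta(v(t-h))+g(u(t))\big)v,\qquad \lambda\gg1.
\end{equation}
The nonlinearities are always assumed to be \emph{admissible}. This means that they are smooth on $[0,\infty)$, that each of them has first derivative $O(u^{-2})$ and second derivative $O(u^{-3})$ at infinity, and that
\begin{equation}\label{adm}
\begin{gathered}
f_\alpha(0)=f_\beta(0)=1,\qquad g(0)=-1-\frac{1+\xi}{\alpha},\\
f_\alpha(\infty)=-\alpha,\quad f_\beta(\infty)=-\beta,\quad g(\infty)=\xi,\qquad \alpha,\beta,\xi>0.
\end{gathered}
\end{equation}
The first equation in (\ref{sys}) is the generalized Hutchinson equation, whose relaxation cycle was constructed in \cite{KMR}.

In the works \cite{Pre,Zel} the fading mode was found for the relay version of the second equation. In the work \cite{PZ} Preobrazhenskaia and Zelenova carried it over to (\ref{sys}). They require a certain integral $d_*$ to be negative, and for a mode with $n$ full spikes they require
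\begin{equation}\label{gain}
c>\frac1n,\qquad\text{where}\quad c=\frac{(1+\alpha)(1+\beta)}{1+\xi}.
\end{equation}
We know of no later weakening of (\ref{gain}) and of no estimate for the necessary size of $\lambda$.

The aim of this work is to find how far (\ref{gain}) can be weakened. Let $d_*<0$, and let $h$ lie between $N\geq1$ and $N+1$ periods of the driver. Put
\begin{equation}\label{cN}
c_N=\frac{N^N}{(N+1)^{N+1}},\qquad
\gamma_N=\pi\sqrt{\frac{N(N+1)}2}\,\ln\Big(1+\frac1N\Big).
\end{equation}
For $\beta\neq\xi$ the inequality $c>c_N$ suffices (Theorem \ref{th1}). Under the additional condition (\ref{short}), it cannot be weakened (Theorems \ref{th2} and \ref{th3}). Under the same condition, for $c=c_N(1+\delta)$ with small $\delta>0$, the neuron fades once $\lambda$ exceeds a constant multiple of $\exp(\gamma_N/\sqrt\delta)$, and an example shows that this order is necessary. Theorem \ref{th4} shows that the case $\beta=\xi$, which \cite{PZ} does not exclude, is exceptional.

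Several ingredients come from earlier work. The number $c_N$ is the classical oscillation threshold of the equation $x_{k+1}=x_k-cx_{k-N}$ \cite{EZ,GL}. The mechanism by which a cutoff and a double characteristic root produce a correction of order $\pi^2/\ln^2\lambda$ was discovered by Brunet and Derrida \cite{BD} for travelling fronts; see \cite{DPK} for a proof in that setting. Nielsen \cite{Nie} showed, for neuron models without delay, that a limit which stays at the firing threshold need not solve the relay equation. Our splitting of the solution in Section \ref{sec_split} is a variant of the one in \cite{PZ}.

\section{Formulation of the problem}

We use the notation
$$
a=1+\xi,\quad b=\frac a\alpha,\quad B=1+\beta,\quad t^*=1+\frac1\alpha,\quad T^*=\frac{(1+\alpha)^2}{\alpha},
$$
so that $c=B(1/a+1/b)$. We write $z_\pm=\max\{\pm z,0\}$. Let $x^*$ and $\rho$ be the continuous $T^*$-periodic functions
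$$
x^*(t)=\begin{cases}t,&0\le t\le1,\\ -\alpha(t-t^*),&1\le t\le t^*+1,\\ t-T^*,&t^*+1\le t\le T^*,\end{cases}
\qquad
\rho(t)=\begin{cases}a(t^*-t),&0\le t\le t^*,\\ b(t-t^*),&t^*\le t\le T^*.\end{cases}
$$

We need the following part of the result of \cite{KMR}, which is also reproduced in \cite[Section 2]{PZ}. For large $\lambda$ the first equation of (\ref{sys}) has a $T_\lambda$-periodic solution $u_\lambda=e^{\lambda x_\lambda}$ such that, as $\lambda\to\infty$,
\begin{equation}\label{driver}
T_\lambda=T^*+o(1/\lambda),\qquad \lambda(x_\lambda-x^*)=O(1)\ \text{ on bounded intervals}.
\end{equation}
Moreover, $\lambda(x_\lambda-x^*)$ tends to $0$ uniformly near $t=0$, and to a constant $d_0$ uniformly near $t=t^*$.

With $u=u_\lambda$ and $v=e^{\lambda y}$, the second equation of (\ref{sys}) becomes
\begin{equation}\label{eqy}
\dot y=f_\beta(e^{\lambda y(t-h)})+g(u_\lambda(t)).
\end{equation}
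Its formal limit is the relay equation
\begin{equation}\label{relay}
\dot y=-\dot\rho(t)-B\,\mathbf 1[y(t-h)>0].
\end{equation}
For both equations we take the same initial function, independent of $\lambda$:
\begin{equation}\label{init}
\varphi\in C[-h,0],\qquad \varphi<0,\qquad \varphi(0)=-d,\qquad 0<d<at^*.
\end{equation}
The solutions are denoted by $y_\lambda$ and $y^*$, and $v_\lambda=e^{\lambda y_\lambda}$. Put $H=at^*-d$. On $[0,h]$ we have $y^*=H-\rho$, so the first spikes of $y^*$ have height $H$ and duration $H(1/a+1/b)$.

The function $\Theta=1+g+bf_\alpha$ vanishes at $0$ and at $\infty$. In terms of it, the constant introduced in \cite{PZ} is
$$
d_*=\Big(1+\frac1\alpha\Big)\int_0^\infty\Theta(u)\,\frac{du}u .
$$
Finally, put $\psi(z)=1-f_\beta(e^z)$. For every admissible $f_\beta$ there is an $L$ with
\begin{equation}\label{L}
\big|\psi(z)-B\,\mathbf 1[z>0]\big|\le Le^{-|z|},\qquad z\in\mathbb R.
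\end{equation}

\section{Main results}

Theorems 3.1 and 3.3 of \cite{PZ}, the first of which is quoted there from \cite{Zel}, assume that
\begin{equation}\label{old}
(n-1)T^*+d/a<h<nT^*+d/a,\qquad c>1/n .
\end{equation}
They assert that $y^*$ has finitely many spikes, and that (\ref{eqy}) has a solution which approaches $y^*$ on bounded intervals as $\lambda\to\infty$. If $d_*<0$, this solution tends to $-\infty$ as $t\to\infty$. Our proofs do not use these theorems.

In Theorems \ref{th1}--\ref{th3} we assume that
\begin{equation}\label{standing}
d_*<0,\qquad NT^*<h\le(N+1)T^*\quad\text{for an integer } N\geq1.
\end{equation}

\begin{theorem}\label{th1}
Assume (\ref{standing}), and let $c>c_N$ and $\beta\ne\xi$. Then for every initial function (\ref{init}) the solution $y^*$ has finitely many zeros, and $y^*=-D-\rho$ for large $t$, with a constant $D>0$. The solutions $y_\lambda$ converge to $y^*$ uniformly on bounded intervals. There are $\bar t$ and $\lambda_0$ such that
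$$
\ln v_\lambda(t)\le-\frac{\lambda D}2+\frac{d_*}{2T^*}(t-\bar t)\qquad\text{for } t\ge\bar t,\ \lambda\ge\lambda_0 .
$$
\end{theorem}

Under (\ref{old}) with $n\geq2$ we have $N\in\{n-1,n\}$. The ratio of the old bound $1/n$ to $c_N$ is therefore at least $2$, and it tends to $e$ as $n\to\infty$.

For the lower bounds we fix $f_\alpha$, $g$, $h$, $\varphi$ so that
\begin{equation}\label{short}
\frac{1+\alpha}{1+\xi}<c_N,\qquad
H\Big(\frac1a+\frac1b\Big)<\min\{h-NT^*,\ (N+1)T^*-h\},
\end{equation}
and we let $\beta$, $f_\beta$ and $\lambda$ vary. The first inequality says that $c=c_N$ corresponds to a positive $\beta$. If it fails, then $c>c_N$ for all $\beta>0$ and there is nothing left to improve. The second inequality holds for $d$ close to $at^*$ whenever $h$ is not a multiple of $T^*$.

Write $c=c_N(1+\delta)$ and $\mu=N/(N+1)$. For $\delta>0$ put
$$
\ell=\pi\sqrt{\frac{N(N+1)}{2\delta}},\qquad \varepsilon=\mu^{\ell}=e^{-\gamma_N/\sqrt\delta}.
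$$
For $\delta\le0$ put $\ell=\infty$ and $\varepsilon=0$. We sample the spikes at the times $t_k=t^*+kT_\lambda$ and count the initial ones by
$$
\nu=\inf\{k\ge0:\ v_\lambda(t_k)\le1\}\le\infty .
$$

\begin{theorem}\label{th2}
Assume (\ref{standing}) and (\ref{short}). There is $\delta_0>0$, and for every $L$ there are $C$ and $\lambda_1$, such that the following holds whenever $\lambda\ge\lambda_1$, $\beta>0$, $\delta\le\delta_0$ and $f_\beta$ satisfies (\ref{L}).
\begin{enumerate}
\item[(i)] The number of initial spikes satisfies
$$
\nu\ge\min\Big\{\ell,\ \frac{\ln\lambda}{\ln(1+1/N)}\Big\}-C .
$$
If $\nu<\infty$, then $\ln v_\lambda(t_{\nu+j})\ge-C(\lambda\varepsilon+j+1)$ for all $j\ge0$.
\item[(ii)] If $\lambda\varepsilon\ge C$, then $|\nu-\ell|\le C$, we have $\ln v_\lambda(t)\le-\lambda\varepsilon/C$ for $t\ge(\ell+C)T_\lambda$, and $v_\lambda(t)\to0$ as $t\to\infty$.
\end{enumerate}
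\end{theorem}

Thus for $c\le c_N$ two features of the fading mode are lost for every admissible $f_\beta$. The number of spikes is unbounded in $\lambda$, and the peaks do not drop abruptly to exponentially small values. If $f_\beta\le1$, the solution still tends to zero, as (\ref{eqM}) below shows. For general admissible $f_\beta$ this is lost as well.

\begin{theorem}\label{th3}
Assume (\ref{standing}) and (\ref{short}). For every sufficiently large $A$ there are $C$ and $\lambda_1$ with the following property. Let $\lambda\ge\lambda_1$, $\beta>0$ and
\begin{equation}\label{example}
f_\beta(u)=\frac{1-\beta u}{1+u}+\frac{Au}{(1+u)^2}.
\end{equation}
Then
\begin{align*}
&v_\lambda(t_k)>1\ \text{ for all } k\ge0 &&\text{if}\quad \delta\le\frac{\gamma_N^2}{(\ln\lambda+C)^2},\\
&v_\lambda(t)\to0\ \text{ as } t\to\infty &&\text{if}\quad \frac{\gamma_N^2}{(\ln\lambda-C)^2}\le\delta\le\delta_0 .
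\end{align*}
\end{theorem}

In particular, this neuron never fades if $c\le c_N$ and $\lambda\geq\lambda_1$. As $\delta\downarrow0$, the least $\lambda_0$ beyond which it fades lies between two constant multiples of $\exp(\gamma_N/\sqrt\delta)$. By Theorem \ref{th2}(ii), no family of nonlinearities with a common constant $L$ needs a larger order of $\lambda$.

As an illustration, take $\alpha=1$, $\xi=15$, $h=6$, $16<d<32$, and the functions $f_\alpha=(1-u)/(1+u)$, $g=15(u-17)/(u+15)$ of the form proposed in \cite{PZ}. Then $\Theta<0$ on $(0,\infty)$, and (\ref{standing}) and (\ref{short}) hold with $N=1$. Condition (\ref{old}) requires $\beta>3$, whereas the threshold is $\beta=1$.

The last theorem explains the exclusion of $\beta=\xi$ from Theorem \ref{th1}.

\begin{theorem}\label{th4}
Let $\beta=\xi$, $h=nT^*$ with $n\in\mathbb N$, and $f_\beta(u)=\beta(1-u)/(\beta+u)$. Then for every initial function (\ref{init}) and every $t\in(d/a,t^*)$,
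$$
\lim_{\lambda\to\infty}v_\lambda(t+h)=\beta e^{nd_*},\qquad
\lim_{\lambda\to\infty}\dot y_\lambda(t+2h)=\frac{a}{1+e^{nd_*}} .
$$
\end{theorem}

These parameters satisfy (\ref{old}), and this $f_\beta$ is the example given in \cite{PZ}. On $(2h+d/a,\,2h+t^*)$ the relay solution can only have the slopes $a$ and $0$, while the limiting slope lies strictly between them. Since $\dot y_\lambda$ is uniformly bounded, the solutions issued from (\ref{init}) do not converge to the relay solution. No choice of the relay value at $y=0$ that depends only on $\alpha,\beta,\xi,h$ repairs this, because the limit depends on $d_*$.

The idea behind Theorems \ref{th2} and \ref{th3} is the following. Up to a bounded error, the numbers $\ln v_\lambda(t_k)$ obey a linear difference equation while they stay positive. They start at height of order $\lambda$, shrink by a factor close to $\mu$ per period, and change sign after about $\ell$ periods. The overshoot is thus of order $\lambda\varepsilon$, and it has to be compared with the bounded error.

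\section{Proofs of the theorems}

\subsection{Separation of the periodic component}\label{sec_split}

Put $P(t)=\lambda\int_0^t(1+g(u_\lambda(s)))\,ds$ and $\Lambda=P(T_\lambda)$, so that $P(t+T_\lambda)=P(t)+\Lambda$. The next lemma is contained in \cite[Theorem 4.2]{PZ}. We include a short proof.

\begin{lemma}\label{lemP}
As $\lambda\to\infty$, we have $P=\lambda(at^*-\rho)+O(1)$ on bounded intervals, and $\Lambda\to d_*$.
\end{lemma}

\begin{proof}
By admissibility and (\ref{driver}), both $1+g(u_\lambda)+\dot\rho$ and $\Theta(u_\lambda)$ are $O(e^{-\lambda|x^*|})$ on bounded intervals. Integrating the first bound gives the first claim.

Since $\dot x_\lambda(t+1)=f_\alpha(u_\lambda(t))$, the integral of $f_\alpha(u_\lambda)$ over a period is zero. Hence $\Lambda$ is the integral of $\lambda\Theta(u_\lambda)$ over a period. In the limit only neighbourhoods of the zeros $0$ and $t^*$ of $x^*$ contribute. We rescale time by $\lambda$ there and use dominated convergence:
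$$
\Lambda\to\int_{\mathbb R}\Theta(e^\tau)\,d\tau+\int_{\mathbb R}\Theta(e^{d_0-\alpha\tau})\,d\tau=d_*. \qedhere
$$
\end{proof}

The function $\Pi(t)=P(t)-P(t^*)-\Lambda(t-t^*)/T_\lambda$ is $T_\lambda$-periodic and vanishes at every $t_k$. By Lemma \ref{lemP}, $\Pi=-\lambda\rho+O(1)$ on bounded intervals. In particular,
\begin{equation}\label{Pi}
|\Pi+\lambda\rho|\le C_0\ \text{ on }[0,T_\lambda],\qquad \Pi\le C_0\ \text{ on }\mathbb R,
\end{equation}
where $C_0$ depends only on $f_\alpha$ and $g$. Write $z=\lambda y_\lambda=\ln v_\lambda$ and $M=z-\Pi$. Then
\begin{equation}\label{eqM}
\dot M=\frac{\Lambda}{T_\lambda}-\lambda\psi(z(t-h)),\qquad M(0)=\lambda H+O(1).
\end{equation}

\subsection{Fading above the threshold: proof of Theorem \ref{th1}}

1. \emph{The relay solution.} The possible slopes $a$, $a-B$, $-b$, $-b-B$ of $y^*$ are nonzero, because $\beta\ne\xi$. By the method of steps, $y^*$ is piecewise linear with finitely many pieces and finitely many zeros on each bounded interval.

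The function $m=y^*+\rho$ equals $H$ on $[0,h]$ and satisfies $\dot m=-B\,\mathbf 1[y^*(t-h)>0]$. Put $s_k=t^*+kT^*$ and $m_k=m(s_k)=y^*(s_k)$. We show that $m$ takes a negative value. Suppose instead that $m\ge0$ on $[0,\infty)$.

If $m$ had a first zero $t'$, then $t'>h$, and the interval $(t'-h,t')$ would contain some $s_k$, since $h>T^*$. There $y^*(s_k)>0$. So $m$ would strictly decrease near $s_k+h>t'$ and become negative. Hence $m>0$. Moreover $m\to0$, since otherwise $y^*$ would be positive on a neighbourhood of fixed size of every $s_k$, and $m$ would tend to $-\infty$.

We claim that
\begin{equation}\label{ineq}
m_{k+1}\le m_k-c\,m_{k-N}\qquad\text{for large }k.
\end{equation}
The difference $m_k-m_{k+1}$ is $B$ times the measure of the set $\{\rho<m\}$ in $J_k=[s_k-h,s_{k+1}-h]$. The set $\{\rho<m_{k-N}\}$ has measure $m_{k-N}(1/a+1/b)$ in $J_k$. It is therefore enough to check that $m\ge m_{k-N}$ on the latter set.

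If $h=(N+1)T^*$, this holds because $s_{k-N}$ is the right endpoint of $J_k$. Otherwise $s_{k-N}$ lies inside $J_k$, at a fixed distance from its ends. As $m\to0$, the set $\{y^*>0\}$ shrinks towards the points $s_j$. Thus $m$ varies only in shrinking neighbourhoods of the points $s_j+h$, and for large $k$ it is constant on a neighbourhood of $s_{k-N}$ of fixed size. This proves (\ref{ineq}).

We now repeat the standard oscillation argument \cite{EZ,GL}. The ratios $r_k=m_{k+1}/m_k$ satisfy
$$
0<r_k\le1-\frac{c}{r_{k-1}\cdots r_{k-N}} .
$$
Hence $r=\limsup r_k$ is positive and $r\le1-cr^{-N}$. This gives $c\le r^N(1-r)\le c_N$, a contradiction.

So $m(t')<0$ for some $t'$. Then $y^*\le m<0$ for $t\ge t'$, and $m$ equals a constant $-D<0$ for $t\ge t'+h$.

2. \emph{Convergence.} By Lemma \ref{lemP}, on bounded intervals
$$
y_\lambda(t)-y^*(t)=O(1/\lambda)-\int_{-h}^{t-h}\big(\psi(\lambda y_\lambda(s))-B\,\mathbf 1[y^*(s)>0]\big)\,ds .
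$$
Suppose that $y_\lambda\to y^*$ on $[-h,jh]$, which is true for $j=0$. There the integrand is bounded and tends to zero outside the finitely many zeros of $y^*$. Hence $y_\lambda\to y^*$ uniformly on $[-h,(j+1)h]$, and induction applies.

3. \emph{Large times.} Put $\bar t=t'+2h$. Since $M/\lambda\to m$ uniformly on $[0,\bar t\,]$, for large $\lambda$ we have $z\le M+C_0\le-\lambda D/2$ on $[\bar t-h,\bar t\,]$. Whenever $z(t-h)\le-\lambda D/2$, relations (\ref{eqM}) and (\ref{L}) give, for large $\lambda$,
$$
\dot M(t)\le\frac\Lambda{T_\lambda}+\lambda Le^{-\lambda D/2}\le\frac{d_*}{2T^*}<0 .
$$
The method of steps extends this inequality to all $t\ge\bar t$, which completes the proof. \qed

\subsection{The difference equation for the peaks}

Until the end of Section \ref{sec_main} we assume (\ref{standing}) and (\ref{short}), and we restrict $\beta>0$ by $\delta\le1$. Then $B$ is bounded above and $c\geq1/a+1/b$. Constants $C$ and remainders $o(1)$ may depend on $f_\alpha,g,h,\varphi,L$. They are uniform in $\beta$, $f_\beta$, $k$ and $t$, and $C$ does not depend on $\lambda$.

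Put $z_k=z(t_k)=M(t_k)$ for $k\ge0$, and $z_k=0$ for $k<0$.

\begin{lemma}\label{lemR}
For every $L$ there is $E$ such that, for all large $\lambda$,
\begin{equation}\label{rec}
z_0=\lambda H+e_{-1},\qquad z_{k+1}=z_k-c\,(z_{k-N})_++e_k\quad(k\ge0),
\end{equation}
where $|e_k|\le E$ for all $k\geq-1$. In addition:
\begin{enumerate}
\item[(a)] $z(t)\le z_k+E$ for $t\in[t_k,t_{k+1}]$, $k\ge0$;
\item[(b)] $z_k\le\max\{z_j,E/c\}+(N+1)E$ for $k\ge j\ge0$;
\item[(c)] $e_k\le d_*/2$ if $k\ge N$ and $z_{k-N}\le-E$;
\item[(d)] for the function (\ref{example}) with a sufficiently large fixed $A$, we have $e_k\ge1$ if $k\ge N$ and $z_{k-N}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. \emph{Windows.} Choose $H_1>H$ that still satisfies the second inequality in (\ref{short}). Since $T^*=at^*(1/a+1/b)$, we have $H_1<at^*$. Define the windows
$$
W_k=[t_k-H_1/a,\ t_k+H_1/b]\subset(0,\infty),\qquad k\ge0 .
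$$
By (\ref{short}), for large $\lambda$ the interval $W_k+h$ lies in the gap between $W_{k+N}$ and $W_{k+N+1}$. By (\ref{Pi}), $\Pi(t)\le-\lambda H_1+C_0$ for all $t\ge0$ outside the windows.

Let $\sigma=\min\{(H_1-H)/3,\ \min|\varphi|\}$. Let $\mathcal T\le\infty$ be the first positive time at which $M=\lambda(H+\sigma)$. In steps 1 and 2 we work on $[-h,\mathcal T]$. Outside the windows $z\le-\lambda\sigma$, and so $\lambda\psi(z)=o(1)$. Integrating (\ref{eqM}), we get $M=\lambda H+O(1)$ on $[0,h]$, and
\begin{equation}\label{step}
z_{k+1}=z_k+\Lambda-\Psi_{k-N}+o(1),\qquad \Psi_j=\lambda\int_{W_j}\psi(z(t))\,dt,
\end{equation}
with $\Psi_j=0$ for $j<0$.

2. \emph{The contribution of one window.} If $t\in W_j$, then $t-h$ lies in no window. Hence $|M-z_j|\le|d_*|+1$ on $W_j$. On each side of $t_j$ we use the variable $\tau=\lambda\rho(t-jT_\lambda)$. With (\ref{Pi}) this gives
\begin{equation}\label{Psi}
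\Psi_j=\frac1a\int_0^{\lambda H_1}\psi\big(z_j-\tau+\vartheta_1(\tau)\big)\,d\tau
+\frac1b\int_0^{\lambda H_1}\psi\big(z_j-\tau+\vartheta_2(\tau)\big)\,d\tau .
\end{equation}
Here $|\vartheta_i|\le C_1=C_0+|d_*|+1$, and $C_1$ does not depend on $L$. Also $z_j+C_1\le\lambda H_1$ for large $\lambda$.

Split $\psi$ into $B\,\mathbf 1[z>0]$ and a remainder. The first part contributes to (\ref{Psi}) an amount between $c(z_j-C_1)_+$ and $c(z_j+C_1)_+$. By (\ref{L}), the absolute value of the remainder contributes at most
$$
\Big(\frac1a+\frac1b\Big)Le^{C_1}\int_0^\infty e^{-|z_j-\tau|}\,d\tau\le C\min\{1,e^{z_j}\}.
$$
Thus $|\Psi_j-c(z_j)_+|\le C$, and (\ref{step}) gives (\ref{rec}). Next, $\lambda\int_{W_j}(\psi(z))_-\,dt\le C$. Hence $M\le z_k+C$ on $[t_k,t_{k+1}]$, which gives (a). Finally, $|\Psi_j|\le Ce^{z_j}$ for $z_j\le-C_1$. Since $\Lambda\to d_*<0$, this gives (c) once $E$ is large enough.

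To prove (b), let $z_{k+1}$ be the first term after $z_j$ that exceeds the stated bound. Each step of (\ref{rec}) adds at most $E$. Therefore $k-N>j$ and $z_{k-N}\ge z_{k+1}-(N+1)E>E/c$. Then (\ref{rec}) gives $z_{k+1}<z_k$, a contradiction.

3. \emph{We have $\mathcal T=\infty$.} Otherwise $\mathcal T\in[t_k,t_{k+1})$ for some $k\geq0$. Since $N\ge1$, the windows $W_j$ with $j\le k-N$ lie in $[0,\mathcal T]$, so step 2 applies to them. By (b) with $j=0$,
$$
\lambda(H+\sigma)=M(\mathcal T)\le z_k+C\le\lambda H+C' .
$$
This is impossible for large $\lambda$.

4. \emph{The example.} For (\ref{example}) we have $\psi=\psi_0-A\chi$, where
$$
\psi_0(z)=\frac{Be^z}{1+e^z},\qquad \frac14e^{-|z|}\le\chi(z)=\frac{e^z}{(1+e^z)^2}\le e^{-|z|}.
$$
So (\ref{L}) holds for $\psi_0$ with $L=B$, and for $\psi$ with $L=B+A$. Let $z_j>0$. In (\ref{Psi}) we estimate the contribution of $\psi_0$ as in step 2, and in the contribution of $\chi$ we keep only $z_j\le\tau\le z_j+1$. This gives
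$$
\Psi_j\le cz_j+C_2-A/C_2,
$$
with $C_2$ independent of $A$. By (\ref{step}), $e_{j+N}\ge d_*-C_2+A/C_2+o(1)$, and (d) follows.
\end{proof}

\subsection{The asymptotic behavior of the fundamental solution}

Define $G_k=0$ for $k<0$, $G_0=1$, and $G_{k+1}=G_k-cG_{k-N}$ for $k\ge0$.

\begin{lemma}\label{lemG}
There are $\delta_0\in(0,1)$, $q\in(0,1)$ and $C$, independent of $L$, such that $|G_k|\le Cq^k$ whenever $\delta\le\delta_0$, and the following holds.
\begin{enumerate}
\item[(a)] If $\delta\le0$, then $G_k\ge\mu^k$ for all $k\ge0$.
\item[(b)] If $0<\delta\le\delta_0$, there is a first index $K\geq0$ with $G_K\le0$. It satisfies $|K-\ell|\le C$, and
$$
G_k\ge\frac{\mu^k}C\quad(0\le k\le K-2),\qquad G_{K+N}\le-\frac\varepsilon C,\qquad \sum_k(G_k)_-\le C\varepsilon .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta\le0$. We show by induction that $G_{k+1}\ge\mu G_k$. If this holds for all earlier indices, then $G_k>0$ and $G_{k-N}\le\mu^{-N}G_k$. Since $c_N=\mu^N(1-\mu)$, we get $G_{k+1}\ge(1-c_N\mu^{-N})G_k=\mu G_k$. This proves (a). The sequence is then nonincreasing for $k\geq0$, so $G_{k+1}\le(1-c)G_k$ for $k\ge N$. As $c\ge1/a+1/b$, the decay is uniformly exponential.

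Let $\delta>0$ be small. We have
$$
G_k=\frac1{2\pi i}\oint\frac{s^{k+N}\,ds}{s^{N+1}-s^N+c}
=\frac{N\mu^k}{2\pi i}\oint\frac{\zeta^{k+N}\,d\zeta}{Q(\zeta)+\delta},
$$
where the contours enclose all poles, $s=\mu\zeta$, and
$$
Q(\zeta)=N\zeta^{N+1}-(N+1)\zeta^N+1=(\zeta-1)^2(1+2\zeta+\dots+N\zeta^{N-1}).
$$
By the Enestr\"om--Kakeya theorem, the zeros of the last factor satisfy $|\zeta|\le1-1/N<\mu$. So for small $\delta$ the polynomial $Q+\delta$ is bounded away from zero on $|\zeta|=\mu$. It has exactly two zeros outside this circle, and both are near $1$.

Near $w=0$ we can write $Q(e^w)=\frac12N(N+1)S(w)^2$, where $S(w)=w+O(w^2)$ is analytic with real coefficients. The two zeros correspond to $S(w)=\pm i\pi/\ell$. They therefore have the form
$$
\zeta_\pm=Re^{\pm i\omega},\qquad \omega=\pi/\ell+O(\ell^{-3}),\qquad R=1+O(\ell^{-2}).
$$
Since $Q'(\zeta)=N(N+1)\zeta^{N-1}(\zeta-1)$, the zero $\zeta_\pm$ contributes $\zeta_\pm^k/\big((N+1)(1-\zeta_\pm^{-1})\big)$ to $\mu^{-k}G_k$. Here $1-\zeta_+^{-1}=i\omega(1+O(\omega))$. The remaining integral over $|\zeta|=\mu$ is $O(\mu^k)$. Hence, uniformly in $k\geq0$,
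\begin{equation}\label{Gas}
\mu^{-k}G_k=\kappa R^k\,\frac{\sin(k\omega+\theta)}\omega+O(\mu^k),
\end{equation}
where $\kappa=2/(N+1)+O(\omega)$ and $\theta=O(\omega)$ do not depend on $k$. The fraction is $O(k+1)$, so $|G_k|\le Cq^k$ for small $\delta$.

Put $k_*=(\pi-\theta)/\omega=\ell+O(1)$. Then $\sin(k\omega+\theta)=\sin(\omega(k_*-k))$, and $R^k=1+O(\omega)$ for $k\le k_*+N+2$. Recall that $\sin x\ge\frac2\pi\min\{x,\pi-x\}$ on $[0,\pi]$. By (\ref{Gas}) there is $k_0$, independent of $\delta$, such that for small $\delta$
\begin{align*}
\mu^{-k}G_k&\ge1/C&&\text{for }k_0\le k\le k_*-\tfrac12,\\
\mu^{-k}G_k&\le-1/C&&\text{for }k_*+\tfrac12\le k\le k_*+N+2 .
\end{align*}
For $0\le k<k_0$ the first inequality follows from (a) and continuity in $c$. Hence $k_*-\frac12<K<k_*+\frac32$. All indices $0\le k\le K-2$ satisfy the first inequality. Since $N\ge1$, the index $K+N$ satisfies the second. As $\mu^{k_*}$ is comparable with $\varepsilon$, only the last estimate in (b) remains. By (\ref{Gas}),
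$$
\sum_{k\ge K}|G_k|\le C\sum_{k\ge K}\big((\mu R)^k|k-k_*|+\mu^{2k}\big)\le C\mu^{k_*}\le C\varepsilon. \qedhere
$$
\end{proof}

\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}\label{sec_main}

Substitute $z_+=z+z_-$ into (\ref{rec}). Variation of constants gives
\begin{equation}\label{voc}
z_k=\lambda HG_k+\sum_{j=-1}^{k-1}G_{k-1-j}\,e_j-c\sum_{i=0}^{k-N-1}G_{k-N-1-i}\,(z_i)_- .
\end{equation}
By Lemmas \ref{lemR} and \ref{lemG}, the first sum is at most $C$ in absolute value. The second sum vanishes for $k\le\nu+N$.

\begin{proof}[Proof of Theorem \ref{th2}]
(i) We may assume $\nu<\infty$. From $z_\nu\le0$ and (\ref{voc}) we get $\lambda G_\nu\le C$. By Lemma \ref{lemG}, either $\lambda\mu^\nu\le C$, or else $\delta>0$ and $\nu\ge K-1\ge\ell-C$. This is the bound for $\nu$.

For $k\le\nu+N$, formula (\ref{voc}) and Lemma \ref{lemG} give $z_k\ge-C(\lambda\varepsilon+1)$. By Lemma \ref{lemR}(b), $z_k\le C$ for all $k\ge\nu$. So each step of (\ref{rec}) with $k\geq\nu+N$ lowers $z_k$ by at most $C$, which proves the second claim.

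(ii) Here $\delta>0$. For $k=K+N$, the second sum in (\ref{voc}) involves only $G_0,\dots,G_{K-1}$, which are positive. Hence
$$
z_{K+N}\le\lambda HG_{K+N}+C\le-\lambda\varepsilon/C_3+C_3
$$
for some constant $C_3$. Each step of (\ref{rec}) adds at most $E$. If $\lambda\varepsilon$ exceeds a large enough constant, we obtain
$$
z_k\le-\frac{\lambda\varepsilon}{2C_3}-E\qquad\text{for }K+N\le k\le K+2N .
$$
By Lemma \ref{lemR}(c) and induction, $z_{k+1}\le z_k+d_*/2$ for all $k\ge K+2N$. Lemma \ref{lemR}(a) now shows that $z(t)\le-\lambda\varepsilon/(2C_3)$ for $t\ge t_{K+N}$, and that $z(t)\to-\infty$. Finally, $\nu\le K+N\le\ell+C$, while (i) gives $\nu\ge\ell-C$ because $\lambda\varepsilon\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Fix $A$ as in Lemma \ref{lemR}(d). The functions (\ref{example}) with $\delta\le\delta_0$ are admissible and satisfy (\ref{L}) with a common $L$. For large $\lambda$, the first condition on $\delta$ in the theorem implies $\delta\le\delta_0$ and $\lambda\varepsilon\le e^{-C}$. The second implies $\lambda\varepsilon\ge e^{C}$, so the second assertion follows from Theorem \ref{th2}(ii).

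Let $\lambda\varepsilon\le1$, and suppose that $\nu<\infty$. By Theorem \ref{th2}(i), $\nu\ge\ln\lambda/\ln(1+1/N)-C$. In particular $\nu>N$ for large $\lambda$. We estimate the terms of (\ref{voc}) at $k=\nu$.

The term $\lambda HG_\nu$ is at least $-C\lambda\varepsilon$. The terms with $-1\le j<N$ have total absolute value at most $Cq^{\nu}$, which is less than $1/2$ for large $\lambda$. For $N\le j<\nu$ we have $z_{j-N}>0$, so $1\le e_j\le E$ by Lemma \ref{lemR}(d). These terms add up to at least
$$
G_0-E\sum_k(G_k)_-\ge1-C\varepsilon .
$$
Thus $z_\nu\ge\frac12-C\lambda\varepsilon$. If $\lambda\varepsilon$ is below a small enough constant, this contradicts $z_\nu\le0$. Hence $\nu=\infty$.
\end{proof}

\subsection{The exceptional case: proof of Theorem \ref{th4}}

Here $B=a$ and $\psi(z)=ae^z/(\beta+e^z)$. Since $\lambda\psi(\lambda\varphi)\to0$ uniformly, on $[0,h]$ we have
$$
\dot z=\dot P+o(1),\qquad z=-\lambda d+P+o(1).
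$$
By Lemma \ref{lemP}, $z(s)=\lambda(as-d)+O(1)$ for $s\in[0,t^*]$.

Fix $t\in(d/a,t^*)$. By (\ref{driver}), $\lambda(h-nT_\lambda)\to0$, and so $P(t+h)=P(t)+nd_*+o(1)$. Therefore
\begin{equation}\label{plateau}
z(t+h)=z(t)+nd_*-\lambda\int_0^t\psi(z(s))\,ds+o(1).
\end{equation}
Let $s'=d/(2a)$. On $[0,s']$ we have $z\le-\lambda d/2+O(1)$, so this interval contributes $o(1)$ to (\ref{plateau}). On $[s',t]$ the function $x^*$ is bounded below by a positive constant, so $\dot z=\lambda a+o(1)$ uniformly. Hence
$$
\lambda\int_{s'}^t\psi(z)\,ds=\frac1a\int_{s'}^t\psi(z)\dot z\,ds+o(1)
=\ln\frac{\beta+e^{z(t)}}{\beta+e^{z(s')}}+o(1)=z(t)-\ln\beta+o(1).
$$
By (\ref{plateau}), $z(t+h)\to\ln\beta+nd_*$, which is the first claim. Consequently
$$
\dot y_\lambda(t+2h)=1+g(u_\lambda(t+2h))-\psi(z(t+h))\to a-\frac{ae^{nd_*}}{1+e^{nd_*}}=\frac a{1+e^{nd_*}},
$$
which is the second. \qed

\section{Conclusion}

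For $d_*<0$, $h>T^*$ and $\beta\ne\xi$, the restriction $c>1/n$ for the fading mode can be replaced by $c>c_N$. Under (\ref{short}) no further improvement is possible. Near this threshold the relay equation becomes a poor guide to the smooth one. In the example (\ref{example}) the two thresholds differ by a relative amount asymptotic to $\gamma_N^2/\ln^2\lambda$, so halving the discrepancy requires roughly squaring $\lambda$.

Our lower bounds do not cover delays that are multiples of $T^*$, or first spikes too long for (\ref{short}). In these cases a spike can overlap the delayed image of an earlier one, and the derivation of (\ref{rec}) no longer applies. Finding the exact threshold there would be a natural continuation. Another would be to describe the transition in Theorem \ref{th3} when $\lambda\varepsilon$ is of order one.

\end{document}
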